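# Sharing a Patrolling Area among Mobile Service Units on a Line

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the location of $n\geqslant2$ mobile units on a line. The units are independent and uniformly distributed on intervals of length $2l$, and each call is answered by the nearest unit. We ask when the expected response distance is minimized by giving all units the same interval.

If the demand lies in a segment of length $D$, this happens for $n\geqslant3$ whenever $2l\geqslant(2n)^{1/(n+1)}D$. For $n=2$ and for all sufficiently large $n$, it suffices that $2l\geqslant nD/(n-1)$, a factor that cannot be lowered for any $n$.

For unbounded demand with finite mean, two units never share their interval. Three or more do so for all large $l$ if the moment of order $n-1$ is finite or one tail dominates the other. For symmetric demand with regularly varying tails of index $\alpha>1$, they do so for all large $l$ if $3\leqslant n<2\alpha$, and not if $n>2\alpha$. When the $n$th moment is finite, all centers converge to the $L^{n+1}$ center of the demand as $l\to\infty$.

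**Keywords:** location, stochastic location, patrolling, co-location

## 1. Introduction

When several servers attend a common demand and each call goes to the nearest one, the servers are normally kept apart, since a second server at the site of the first is useless. The same applies to mobile units that are free to choose how to move, because it is then optimal to park them, see [1,6] and, for partially known demand, [12].

If patrolling is compulsory, the decision variable is the patrolling area. A single rectangular area is located in [5]. Carrizosa, Muñoz-Márquez and Puerto [7] solve the case of one unit patrolling an interval of length at least $2l$ on a line. They show that its optimal center, which is a median of the demand for $l=0$, tends to the mean as $l\to\infty$.

That limit raises a question for fleets. Long patrolling areas must overlap, but do their centers stay apart, and what takes the place of the mean? Travel times for overlapping patrols with dispatch of the closest unit have been evaluated, e.g., in [8], but we know of no result on when coincident areas are optimal.

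Co-location is known in other models. It is caused by facility failures in [2], by heterogeneous customer tastes in [9], and by randomized assignment in [13], where the splitting of a cluster is detected by a second-order test like our theorem 2. In our model the units never fail and the nearest one is always sent. The same objective appears in the theory of random quantizers, see [11], where the points are assumed to be identically distributed. Here that property is the conclusion.

We show that the optimal areas often coincide exactly, at finite values of $l$. For bounded demand it suffices that their length exceeds the range of the demand by a factor which tends to 1 as $n$ grows. We find the best factor for $n=2$ and for all large $n$. For unbounded demand with finite mean and large $l$, the answer depends on the tails, and it need not be monotone in $n$. Under a finite $n$th moment, the limit theorem of [7] extends with the $L^{n+1}$ center in place of the mean.

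Section 2 states the model and studies long patrolling areas under a general demand. Section 3 deals with bounded demand, including the discrete case. Conclusions are drawn in section 4.

## 2. Sharing the patrolling area: The general case

Let the demand be a real random variable $A$ with $E|A|<\infty$, and let $n\geqslant2$. Unit $i$ is at $c_i+k_iU_i$, where $U_1,\dots,U_n$ are uniform on $[-1,1]$ and independent of each other and of $A$. The expected response distance is

$$\bar d(c,k)=E\min_i|c_i+k_iU_i-A|.$$

Following [7], $(\mathrm P_\geqslant)$ denotes the problem of minimizing $\bar d$ subject to $k_i\geqslant l$ for all $i$, and $(\mathrm P_=)$ the problem with all $k_i=l$. A solution to $(\mathrm P_=)$ is called *shared* if $c_1=\dots=c_n$. We number the units so that $c_1\leqslant\dots\leqslant c_n$, and write $\mathbf 1=(1,\dots,1)$ and $\|\cdot\|$ for the maximum norm. In this section $n$ is fixed, and $C$ denotes constants depending only on $n$.

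**Theorem 1.** For all large $l$, problems $(\mathrm P_\geqslant)$ and $(\mathrm P_=)$ have optimal solutions, and these are the same. They satisfy $\|c\|=o(l)$ as $l\to\infty$.

*Proof.* Write $c=lx$ and $k=lh$, with $h_i\geqslant1$. Then $\bar d(c,k)/l$ differs by at most $E|A|/l$ from $\Phi(x,h)=E\min_i|x_i+h_iU_i|$. One has $\Phi(0,\mathbf 1)=1/(n+1)$ and

$$P(|x_i+h_iU_i|\leqslant t)\leqslant b_i(t):=\min\Big\{\frac t{h_i},\frac{(h_i+t-|x_i|)_+}{2h_i}\Big\}\leqslant t.$$

Hence, for each $i$,

$$\Phi(x,h)-\frac1{n+1}\geqslant\int_0^1(t-b_i(t))(1-t)^{n-1}\,dt.$$

For solutions no worse than $(0,l\mathbf 1)$, the left-hand side is at most $2E|A|/l$. This forces $h_i\to1$, and then $x_i\to0$. By compactness, both problems have optimal solutions for large $l$.

Since ties have probability zero,

$$\frac{\partial\bar d}{\partial k_i}=E\big[U_i\operatorname{sgn}(c_i+k_iU_i-A);\ \text{unit $i$ is nearest}\big].$$

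Along such solutions this tends to $E[|U_i|;\,|U_i|=\min_j|U_j|]>0$. Thus $k_i=l$ at every optimum of $(\mathrm P_\geqslant)$. ∎

From now on we consider $(\mathrm P_=)$. For $t\geqslant0$ let

$$S_u(t)=P(|u+U_1|>t)=\min\Big\{1,\ \max\Big\{0,\ 1-t,\ \frac{1+|u|-t}2\Big\}\Big\}.\tag1$$

The objective function is $l\,E\Psi((c-A\mathbf 1)/l)$, where

$$\Psi(x)=E\min_i|x_i+U_i|=\int_0^\infty\prod_iS_{x_i}(t)\,dt.$$

The function $\Psi$ is symmetric and strictly increasing in each $|x_i|$. Conditioning on the other units gives its partial derivatives,

$$g_i(x)=\frac{\partial\Psi}{\partial x_i}(x)=\frac12\int_{|1-x_i|}^{|1+x_i|}\prod_{j\ne i}S_{x_j}(t)\,dt.\tag2$$

For $\|x\|\leqslant1$ this reads

$$g_i(x)=\frac12\int_{-x_i}^{x_i}\prod_{j\neq i}\max\Big\{0,\ s,\ \frac{s+|x_j|}2\Big\}\,ds.\tag3$$

So $g_i$ is bounded, Lipschitz, and homogeneous of degree $n$ in the unit cube. It follows that

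$$|g_i(x)-g_i(y)|\leqslant C\|x-y\|\min\{1,\max(\|x\|,\|y\|)\}^{n-1}.\tag4$$

On the diagonal we obtain the convex function

$$\Gamma(u)=\Psi(u\mathbf 1)=\begin{cases}(1+|u|^{n+1})/(n+1)&\text{if }|u|\leqslant1,\\ |u|-1+2/(n+1)&\text{if }|u|\geqslant1,\end{cases}$$

with derivative $\psi(u)=ng_i(u\mathbf 1)=\operatorname{sgn}(u)\min(|u|,1)^n$. Therefore $s\mathbf 1$ is best among the shared solutions if and only if

$$E\,\psi\Big(\frac{s-A}l\Big)=0.\tag5$$

For $n=1$ this is the optimality condition of [7], which is also the equation of Huber's estimator [10].

For $u\geqslant0$ put $J_u=(|1-u|,1+u)$. On this interval $S_u$ decreases from $\min(u,1)$ to $0$ with slope $-1/2$. We first give a necessary condition for sharing.

**Theorem 2.** If $s\mathbf 1$ is optimal for $(\mathrm P_=)$, then

$$(n-2)\,E\big[|A-s|^{n-1};\,|A-s|\leqslant l\big]\geqslant n\,l^{n-1}P(|A-s|>l).\tag6$$

In particular, if $n=2$ and $A$ is unbounded, no shared solution is optimal for any $l$.

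*Proof.* Let $u>0$ and $x=(u-\varepsilon,u,\dots,u,u+\varepsilon)$. By (2),

$$g_n(x)-g_1(x)=\frac12\int_{J_{u+\varepsilon}}S_{u-\varepsilon}S_u^{n-2}-\frac12\int_{J_{u-\varepsilon}}S_{u+\varepsilon}S_u^{n-2}.$$

Both integrals may be stopped at $1+u-\varepsilon$. For small $\varepsilon$, the second lower limit exceeds the first by $2\varepsilon\operatorname{sgn}(1-u)$. On the common range, $S_{u+\varepsilon}-S_{u-\varepsilon}=\varepsilon$. Hence

$$\lim_{\varepsilon\downarrow0}\frac{g_n(x)-g_1(x)}\varepsilon=\min(|u|,1)^{n-1}\Big(\operatorname{sgn}(1-|u|)-\frac1{n-1}\Big).$$

This also holds for $u<0$, by symmetry, and for $u=0$, by (3).

Take $u=(s-A)/l$. The quotient is bounded by (4), so we may pass to expectations. If the expected limit were negative, separating units 1 and $n$ slightly would reduce the objective. Thus it is nonnegative, which implies (6). ∎

To obtain sufficient conditions we compare the derivatives with respect to the two extreme units. Two elementary facts will be used.

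- For $0\leqslant u\leqslant v$ one has $S_u\leqslant S_v\leqslant S_u+(v-u)/2$, and $S_u/S_v$ is nonincreasing on $[0,1+v)$. Indeed, by (1), the hazard rate $-S_u'(t)/S_u(t)$ is nonincreasing in $u$.
- If $\int\varphi=0$, $\varphi\geqslant0$ to the left of $t_0$, $\varphi\leqslant0$ to its right, and $h$ is nonincreasing, then $\int\varphi h=\int\varphi\,(h-h(t_0))\geqslant0$. We call this the *crossing inequality*.

**Lemma 1.** Let $0\leqslant u=x_1\leqslant\dots\leqslant x_n=v$ and $\omega=(v-u)/2>0$.

(a) If $v\leqslant1$ and $z=\omega/v$, then $g_n(x)>Kg_1(x)$, where

$$K=\frac{1+(n-2)(1-z)^{-n}}{n-1}.$$

(b) If $v>1$ and $\omega<1-1/n$, let $q=1-\omega$ and $\chi=\max\{q,\min(u,1)\}$. Then $g_1(x)\leqslant K'g_n(x)$, where

$$K'=\frac{n-1}{n-1-n\omega}+\frac n{n-1}\,\frac{\chi^{n-1}-q^{n-1}}{q^n}.$$

*Proof.* With $R=\prod_{1<j<n}S_{x_j}$ we have $g_1=\frac12\int_{J_u}S_vR$ and $g_n=\frac12\int_{J_v}S_uR$. The function $R/S_v^{n-2}$ is nonincreasing and $R/S_u^{n-2}$ is nondecreasing.

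(a) If $u=0$, then $g_1=0<g_n$. Let $u>0$, and suppose first that $R=S_v^{n-2}$. On $J_v$ use the variable $\sigma=S_v/v\in(0,1)$. Then $J_u$ corresponds to $z<\sigma<1-z$, and $S_u/v=(\sigma-z)_++(\sigma-1+z)_+$. Integration gives

$$g_1=v^n\,\frac{(1-z)^n-z^n}n,\qquad g_n=v^n\,\frac{n-2+(1-z)^n+z^n}{n(n-1)}.$$

The ratio $\rho$ of the second value to the first satisfies $\rho>K\geqslant1$.

The function $\varphi=(S_u1_{J_v}-\rho S_v1_{J_u})S_v^{n-2}$ has zero integral. It is nonnegative for $t<1-u$ and nonpositive afterwards. For general $R$, the crossing inequality with $h=R/S_v^{n-2}$ yields $g_n\geqslant\rho g_1>Kg_1$.

(b) Let $B=\frac12\int_{J_v}S_vR$. Since $\int_{J_v}(S_v-\frac{n-1}n)S_v^{n-2}=0$, the crossing inequality gives $\frac12\int_{J_v}R\leqslant\frac n{n-1}B$. As $S_u\geqslant S_v-\omega$, we obtain

$$g_n\geqslant\Big(1-\frac{n\omega}{n-1}\Big)B.$$

On the other hand, $g_1\leqslant B+\frac12\int_{J_u\setminus J_v}R$. If $\chi=q$, then $J_u\subset J_v$ and we are done.

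Otherwise $S_u$ decreases from $\chi$ to $q$ on $J_u\setminus J_v=(|1-u|,v-1]$, and from $q$ to $0$ on the rest of $J_u$. Let $h_0$ be the value of $R/S_u^{n-2}$ at $v-1$. Then

$$\frac12\int_{J_u\setminus J_v}R\leqslant h_0\,\frac{\chi^{n-1}-q^{n-1}}{n-1},\qquad g_n\geqslant h_0\,\frac{q^n}n,$$

and the assertion follows. ∎

**Lemma 2.** Let $x_1\leqslant\dots\leqslant x_n$, $w=x_n-x_1>0$ and $\Delta(x)=(g_n(x)-g_1(x))/w$.

(a) If $\|x\|\leqslant1$, then $\Delta(x)=w/4$ for $n=2$, while for $n\geqslant3$,

$$\Delta(x)\geqslant\frac{\|x\|^{n-1}}{6n}\qquad\text{and}\qquad\Delta(x)\geqslant\frac{n-2}{2(n-1)}\max\{x_1,-x_n,0\}^{n-1}.$$

(b) If $\|x\|>1$ and $w\leqslant1/2$, then $\Delta(x)\geqslant-\dfrac n{2(n-1)}-Cw$.

*Proof.* By symmetry assume that $v=x_n=\|x\|$, and put $u=x_1$.

(a) For $n=2$, formula (3) gives $g_2=(u^2+v^2)/4$ and $g_1=uv/2$.

Let $n\geqslant3$. By (3), $g_n\geqslant v^n/(2n)$. If $u<0$, then $g_1\leqslant0$ and $w\leqslant2v$, so both bounds hold. If $u\geqslant0$, lemma 1(a) applies with $K\geqslant1+z$ and $z\leqslant1/2$. Hence $g_n-g_1\geqslant\frac23zg_n$, which gives the first bound. Moreover, by (3),

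$$g_1\geqslant\int_0^u(\sigma+\omega)\sigma^{n-2}\,d\sigma\geqslant\frac{u^{n-1}v(1-z)}n.$$

Since $(K-1)(1-z)\geqslant\frac{n-2}{n-1}nz$, we get $g_n-g_1\geqslant(K-1)g_1\geqslant\frac{n-2}{n-1}u^{n-1}\omega$. This is the second bound.

(b) Lemma 1(b) applies with $K'\leqslant1+\frac{n^2}{n-1}\omega+C\omega^2$, and $g_n\leqslant\frac12\int_{J_v}S_v^{n-1}=1/n$. ∎

Consider now optimal solutions $c$ which are not shared, along a sequence $l\to\infty$. Put

$$r=\|c\|,\qquad L=l-r,\qquad T=P(|A|>L),\qquad x=(c-A\mathbf 1)/l.$$

Optimality gives $Eg_i(x)=0$ for all $i$, so $E\Delta(x)=0$. By theorem 1, $r=o(l)$. Since $\|x\|\leqslant1$ when $|A|\leqslant L$, lemma 2 yields

$$E[\Delta(x);\,|A|\leqslant L]\leqslant\Big(\frac n{2(n-1)}+o(1)\Big)T.\tag7$$

The next theorem shows that this is usually impossible for $n\geqslant3$. Let

$$\Lambda(t)=\frac{E[|A|^{n-1};\,|A|\leqslant t]}{t^{n-1}P(|A|>t)},$$

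with $\Lambda(t)=+\infty$ if the denominator vanishes.

**Theorem 3.** Let $n\geqslant3$. Each of the following conditions implies that, for all large $l$, every optimal solution is shared.

(i) $\liminf_{t\to\infty}\Lambda(t)>n/(n-2)$. This holds, in particular, if $E|A|^{n-1}<\infty$.

(ii) For some $\theta<1$ one has $P(A<-t)\leqslant\theta P(A>t)$ for all large $t$, or the same holds for $-A$.

Conversely, if $A$ is symmetric about $0$ and $\Lambda(l)<n/(n-2)$, then no shared solution is optimal for $(\mathrm P_=)$.

*Proof.* If $A$ is symmetric, then $s=0$ solves (5), and the converse follows from theorem 2.

For the direct part, suppose that there are optimal solutions which are not shared along a sequence $l\to\infty$. Let $V=L^{n-1}T$ and $M=E[|A|^{n-1};\,|A|\leqslant L]$. By (7) and lemma 2(a),

$$E\big[\max_i|c_i-A|^{n-1};\,|A|\leqslant L\big]=O(V),\tag8$$

$$(n-2)\,E\big[(|A|-r)_+^{n-1};\,|A|\leqslant L\big]\leqslant(n+o(1))V.\tag9$$

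The left-hand side of (8) is positive because $c_1<c_n$. Hence $V>0$ along the sequence, and $A$ is unbounded.

Choose $t_0$ such that $A$ is not degenerate on the event $|A|\leqslant t_0$. For some $\eta>0$ and all real $s$,

$$E\big[|s-A|^{n-1};\,|A|\leqslant t_0\big]\geqslant\eta(1+|s|^{n-1}).$$

Thus (8) gives $1+r^{n-1}=O(V)$, and then also $M=O(V)$. Since $V$ does not tend to $0$, we have $E|A|^{n-1}=\infty$. Consequently $M\to\infty$ and $V\to\infty$.

The variables $\min(|A|,r)^{n-1}/V$ are uniformly bounded and tend to $0$ pointwise, so $E\min(|A|,r)^{n-1}=o(V)$. Write $|A|=(|A|-r)_++\min(|A|,r)$. Minkowski's inequality and (9) give

$$\Lambda(L)=\frac MV\leqslant\frac n{n-2}+o(1),$$

which contradicts (i).

To contradict (ii), compare $g_1(x)$, whose mean is zero, with $g_1(-A\mathbf 1/l)=-\psi(A/l)/n$. By (4),

$$|E\psi(A/l)|\leqslant C\,\frac rl\Big(\frac{M+r^{n-1}}{l^{n-1}}+T\Big)=o(T).$$

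As $E|\psi(A/l)|\geqslant(L/l)^nT$, the ratio

$$\frac{E\psi(A/l)}{E|\psi(A/l)|}=\frac{\int_0^lt^{n-1}\big(P(A>t)-P(A<-t)\big)\,dt}{\int_0^lt^{n-1}\big(P(A>t)+P(A<-t)\big)\,dt}$$

tends to $0$. But the last denominator diverges, so under (ii) the absolute value of the ratio has lower limit at least $(1-\theta)/(1+\theta)$. ∎

*Remark 1.* Condition (ii) covers every demand on a half-line with finite mean. For two-sided demand the exponent $n-1$ in (i) cannot be lowered. Indeed, let $1<\alpha<n-1$, and let $A$ take the values $\pm t_j$, $t_j=2^{2^j}$, with probabilities proportional to $t_j^{-\alpha}$. All moments of order less than $\alpha$ are finite, while $\Lambda(t_j/2)\to0$.

*Remark 2.* Let $n\geqslant3$, and let $P(|A|>t)$ be regularly varying with index $-\alpha$, $\alpha>1$. By Karamata's theorem [3], $\Lambda(t)$ tends to $\alpha/(n-1-\alpha)$ if $\alpha<n-1$, and to $+\infty$ otherwise. Thus the optimal solutions are shared for all large $l$ if $n<2\alpha$. If $n>2\alpha$ and $A$ is symmetric, no shared solution is optimal for large $l$.

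**Example 1.** Let $A$ have Student's distribution with $\nu>1$ degrees of freedom and density $f$. If $3\leqslant n<2\nu$, the units share their area for all large $l$. In all other cases they share it for no $l$.

For $n=2$ this is theorem 2. For $n\geqslant\max\{3,2\nu\}$, note that $t^{\nu+1}f(t)$ is strictly increasing for $t>0$. Hence

$$\int_0^ls^{n-1}f(s)\,ds<\frac{l^nf(l)}{n-1-\nu},\qquad\int_l^\infty f(s)\,ds>\frac{lf(l)}\nu,$$

so that $\Lambda(l)<\nu/(n-1-\nu)\leqslant n/(n-2)$. For instance, with $\nu=3$, fleets of 3, 4 or 5 units should share a long patrolling area, whereas fleets of 2, or of 6 or more, should not.

We now identify the limit of the centers. If $E|A|^n<\infty$, let $m_n$ be the unique zero of the continuous, strictly increasing function

$$H(s)=E\big[\operatorname{sgn}(s-A)\,|s-A|^n\big].$$

This is the $L^{n+1}$ center of $A$: it minimizes $E|A-s|^{n+1}$ when that moment is finite. Since $m_1=E(A)$, the following result extends theorem 4 of [7].

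**Theorem 4.** If $E|A|^n<\infty$, all the centers of the optimal solutions converge to $m_n$ as $l\to\infty$.

*Proof.* The nondecreasing functions $H_l(s)=l^nE\psi((s-A)/l)$ converge pointwise to $H$. It therefore suffices to prove that $c_n-c_1\to0$ and $H_l(c_1)\to0$. For $n\geqslant3$ both quantities vanish for large $l$, by theorem 3 and (5).

For $n=2$, inequality (7) and lemma 2(a) give $c_2-c_1=O(l\,P(|A|>l/2))\to0$. Comparing $g_1(x)$ with $g_1(x_1\mathbf 1)$ by means of (4), we get $H_l(c_1)=o(1+|c_1|)$. If $|c_1|\to\infty$ along a subsequence, then $c_1=o(l)$ implies $|H_l(c_1)|\geqslant c_1^2/8-E(A^2)$ eventually, a contradiction. Thus $c_1$ is bounded and $H_l(c_1)\to0$. ∎

**Example 2.** For the exponential demand with mean 1, considered in [7], the equation $H(m_n)=0$ becomes $\int_0^{m_n}u^ne^u\,du=n!$. Hence $m_1=1$, $m_2\approx1.300$ and $m_3\approx1.596$. The centers of two units both tend to $m_2$, but never coincide. Those of three units coincide for all large $l$.

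## 3. Sharing the patrolling area: The bounded case

For bounded demand we can say how large $l$ must be. The problem will be reduced to demands with two values, which we study first.

In the next two lemmas $l=1$, and $A$ takes the values $0$ and $D$ with positive probabilities $p$ and $p'$, where

$$0<D\leqslant1+\delta,\qquad\delta=1-2/n.$$

Since $\Psi$ is strictly increasing in each $|x_i|$, optimal solutions exist and lie in $[0,D]^n$.

**Lemma 3.** If $c$ is optimal and $c_n\leqslant1$ or $D-c_1\leqslant1$, then $c$ is shared.

*Proof.* By symmetry let $v=c_n\leqslant1$, and suppose that $\omega=(c_n-c_1)/2>0$. Put $z=\omega/v$, so that $\omega\leqslant z\leqslant1/2$, and let $c'=(D-c_n,\dots,D-c_1)$. The first-order conditions for units 1 and $n$ are

$$p\,g_1(c)=p'g_n(c'),\qquad p\,g_n(c)=p'g_1(c').$$

Lemma 1(a), applied to $c$, then gives $g_1(c')>Kg_n(c')$. If $D-c_1\leqslant1$, this contradicts lemma 1(a) applied to $c'$. Hence $D-c_1>1$, which forces $n\geqslant3$. By lemma 1(b), applied to $c'$, it suffices to show that $K'\leqslant K$.

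We use the inequality

$$(1-z)^{-3}\geqslant1+\frac{6z}{2-3z},\qquad0\leqslant z\leqslant\tfrac12,\tag{10}$$

which follows from $2-3z-(2+3z)(1-z)^3=z^2(3-7z+3z^2)$. If $\chi=q$, it gives

$$K'\leqslant\frac2{2-3z}\leqslant1+\frac12\big((1-z)^{-3}-1\big)\leqslant K.$$

Let $\chi>q$ and put $e=1-\chi\geqslant0$. Then $\chi\leqslant D-v$, so $v\leqslant\delta+e$. Also,

$$\frac z{1-\delta z}\leqslant\frac n{n+2}\leqslant\frac{n-1}n.$$

It follows that

$$q=1-zv\geqslant1-\delta z-ez\geqslant(1-\delta z)\Big(1-\frac{n-1}ne\Big)\geqslant(1-\delta z)\,\chi^{(n-1)/n}.$$

Thus $\chi^{n-1}q^{-n}\leqslant(1-\delta z)^{-n}$. A direct computation shows that

$$(n-1)(K-K')=2+(n-2)(1-z)^{-n}-n\,\frac{\chi^{n-1}}{q^n}-\frac{n\omega^2}{q(n-1-n\omega)}.$$

The last fraction is at most $6z^2/(2-3z)$. The sum of the other terms is at least

$$\begin{aligned}2+(n-2)(1-z)^{-n}-n(1-\delta z)^{-n}&=(n-2)\sum_{j\geqslant2}\binom{n+j-1}j(1-\delta^{j-1})z^j\\&\geqslant\frac23\big((1-z)^{-3}-1-3z\big)\geqslant\frac{6z^2}{2-3z},\end{aligned}$$

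where we used $(n-2)(1-\delta)\geqslant2/3$ and (10). Hence $K'\leqslant K$. ∎

For a solution $c$ and a point $a$, define $\gamma(a)\geqslant0$ by

$$\Gamma(\gamma(a))=\Psi(c-a\mathbf 1).$$

A shared solution $s\mathbf 1$ serves a call at $a$ strictly better than $c$ if and only if $|s-a|<\gamma(a)$.

**Lemma 4.** There is an absolute constant $n_0$ with the following property. If $D\leqslant2(2n)^{-1/(n+1)}$ or $n\geqslant n_0$, no optimal solution satisfies both $c_n>1$ and $D-c_1>1$.

*Proof.* Suppose that $c$ is such a solution, and let $\gamma_0=(2n)^{-1/(n+1)}$. Since

$$\Psi(1,0,\dots,0)=\int_0^1(1-t/2)(1-t)^{n-1}\,dt=\Gamma(\gamma_0),$$

both $\gamma(0)$ and $\gamma(D)$ exceed $\gamma_0$. Moreover $\gamma(0)+\gamma(D)\leqslant D$, for otherwise some shared solution would serve both points better. Thus $D>2\gamma_0$, which settles the first case.

Now let $n$ be large. We will improve the service at both points by moving units 1 and $n$ to a common center. All implied constants below are absolute.

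*Step 1: The other units are close to both points.* We have $\gamma(0)\leqslant2-\gamma_0\leqslant1+\log(2n)/(n+1)$, so

$$\Psi(c)\leqslant\varepsilon:=\frac{2+\log(2n)}{n+1}.$$

Suppose that exactly $j$ units have $c_i\leqslant1+2\varepsilon$. Then $\varepsilon\geqslant\int_0^{2\varepsilon}(1-jt)\,dt$, that is, $j\geqslant1/(2\varepsilon)$. For these units $S_{c_i}(t)\leqslant e^{-(t-2\varepsilon)/2}$ when $t\geqslant2\varepsilon$. Hence $R=\prod_{1<i<n}S_{c_i}$ satisfies

$$\int_0^\infty t^2R(t)\,dt=O(\varepsilon^3)=o(n^{-2}).$$

The same holds for $\tilde R=\prod_{1<i<n}S_{D-c_i}$.

*Step 2: Linearization.* Let $Q(t)=\int_t^\infty R$. For $\xi\geqslant0$ let

$$W(\xi)=\int_0^\xi Q=\int_0^\infty\min(t,\xi)R(t)\,dt,$$

and extend $W$ as an odd function. Define $\tilde W$ in the same way from $\tilde R$. By (1), for $u\geqslant0$ and $t\leqslant1$,

$$1-S_u(t)=\tfrac12\big(t+\operatorname{sgn}(1-u)\min(t,|1-u|)\big)\leqslant t.$$

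So, if units 1 and $n$ have centers at distances $u$ and $v$ from $0$, the expected distance to a call at $0$ is

$$\int S_uS_vR=\int(1-t)R-\tfrac12\big[W(1-u)+W(1-v)\big]+o(n^{-2}).\tag{11}$$

The same formula holds for a call at $D$, with $\tilde R$ and $\tilde W$. Since $R\geqslant1/2$ on $[0,1/(2n)]$, for $\xi\geqslant1/(2n)$ we also have

$$\min\{W(\xi),\ 2W(\xi)-W(2\xi)\}\geqslant\int_0^\xi tR(t)\,dt\geqslant\frac1{16n^2},\tag{12}$$

and likewise for $\tilde W$.

*Step 3: The move.* Let $\kappa=2-D\geqslant2/n$, $f=c_n-1$ and $f'=D-c_1-1$. By symmetry assume that $f\leqslant f'$. Put

$$\xi=\min\Big\{\frac{\kappa+f'-f}2,\ \frac{3\kappa}4\Big\},\qquad\xi'=\kappa-\xi,$$

and move both units to $1-\xi$. Note that $\xi,\xi'\geqslant1/(2n)$.

For the call at $D$, the bracket in (11) changes from $\tilde W(\kappa+f)-\tilde W(f')$ to $2\tilde W(\xi')$. The old value is at most $\tilde W(2\xi')$, because $\kappa+f\leqslant f'+2\xi'$ and $\tilde W$ is nondecreasing and concave on $[0,\infty)$. By (12), the bracket increases by at least $1/(16n^2)$.

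For the call at $0$, it changes from $W(\kappa+f')-W(f)$ to $2W(\xi)$. If $2\xi=\kappa+f'-f$, the same argument applies. Otherwise $\xi=3\kappa/4\geqslant3/(2n)$. For $t\geqslant f$, every factor of $R$ decreases at rate at least $1/2$ while it is positive. Thus, for large $n$,

$$R(t+\xi)\leqslant e^{-(n-2)\xi/2}R(t)\leqslant0.48\,R(t)\qquad(t\geqslant f),$$

and the same inequality holds for $Q$. The old value of the bracket is therefore at most

$$\int_f^\infty Q\leqslant\frac1{0.52}\int_f^{f+\xi}Q\leqslant1.93\,W(\xi).$$

By (12), the bracket increases by at least $0.07/(16n^2)$.

For large $n$ these gains exceed the error term in (11). Both calls are then served better, which contradicts the optimality of $c$. ∎

These lemmas lead to the main result of the section. Its first assertion does not depend on the distribution of the demand.

**Theorem 5.** Let $I$ be a closed interval of length $D>0$, and suppose that

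$$2l\geqslant\frac n{n-1}\,D.\tag{13}$$

If $2<n<n_0$, suppose also that $2l\geqslant(2n)^{1/(n+1)}D$. Then:

(a) For every solution which is not shared, there is a shared solution with a strictly smaller expected distance to each point of $I$.

(b) For every demand concentrated on $I$, problem $(\mathrm P_=)$ has a unique optimal solution. It is shared, and its center is the unique root of (5).

Conversely, for every $n\geqslant2$, if (13) fails there is a demand concentrated on the endpoints of $I$ for which no shared solution is optimal.

*Proof.* By scaling let $l=1$, so that (13) reads $D\leqslant1+\delta$. By lemmas 3 and 4, every optimal solution for a demand with two values in $I$ is shared. For $n=2$ lemma 3 suffices, since $D\leqslant1$.

(a) If $c$ is not shared, then $\gamma$ is positive and continuous. We claim that

$$\gamma(a)+\gamma(b)>b-a\qquad\text{for all }a,b\in I.$$

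Suppose that this fails for some $a<b$. Then $s=a+\gamma(a)$ lies in $(a,b)$, and $c$ serves both $a$ and $b$ at least as well as $s\mathbf 1$. Give $a$ and $b$ probabilities proportional to $\psi(b-s)$ and $\psi(s-a)$. By (5), $s\mathbf 1$ is a best shared solution for this demand, and $c$ is no worse. So this demand has an optimal solution which is not shared, a contradiction.

The claim allows us to choose $s$ with

$$\max_{b\in I}\,(b-\gamma(b))<s<\min_{a\in I}\,(a+\gamma(a)).$$

Then $|s-a|<\gamma(a)$ for all $a\in I$, as required.

(b) By (a), the optimal solutions are the shared ones whose center solves (5). If (5) had a nondegenerate interval of roots, an interior root $s$ would satisfy $|s-A|\geqslant1$ almost surely, with demand on both sides of $s$. This is impossible because $D<2$.

For the converse, let $I=[0,D]$ with $D>1+\delta$, and choose $s$ with $\delta<s<\min\{1,D-1\}$. Give $0$ and $D$ probabilities proportional to $1$ and $s^n$. Then $s$ solves (5). Condition (6) becomes $(n-2)s^{n-1}\geqslant ns^n$, which is false. Hence neither $s\mathbf 1$ nor any other shared solution is optimal. ∎

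*Remark 3.* If $l\geqslant D$, the hypotheses of theorem 5 hold for every $n$, and no truncation occurs in (5). The optimal center is then exactly $m_n$, and the optimal value is

$$\frac1{n+1}\Big(l+\frac{E|A-m_n|^{n+1}}{l^n}\Big).$$

*Remark 4.* For one unit, $(\mathrm P_\geqslant)$ reduces to $(\mathrm P_=)$ for every $l$, see [5,7]. For fleets this is false, so theorem 1 needs $l$ to be large. Let $A=\pm D/2$ with equal probabilities, let $n$ be large, and let equality hold in (13). By theorem 5, the optimal solution to $(\mathrm P_=)$ is shared and centered at $0$. A common area $[-k,k]$ with $k\geqslant D/2$ has cost

$$\frac{k+(D/2)^{n+1}k^{-n}}{n+1}.$$

This decreases until $k=n^{1/(n+1)}D/2$, which exceeds $l$. The units therefore gain by patrolling more than they are required to.

*Remark 5.* Under the hypotheses of theorem 5, the elimination scheme of [7] for discrete demand carries over to fleets. If $A$ takes the values $a_1,\dots,a_m$, the left-hand side of (5) is a nondecreasing piecewise polynomial with breakpoints $a_j$ and $a_j\pm l$. Crossing a breakpoint adds a known polynomial of degree at most $n$.

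Evaluate the function at the median of the remaining breakpoints, found in linear time [4]. Discard the half that lies away from the root, accumulating the polynomials of the breakpoints discarded on the left, and repeat. After $O(nm)$ arithmetic operations, only one polynomial equation of degree at most $n$ remains to be solved.

## 4. Conclusions

We have studied when independent patrolling units on a line, dispatched by proximity, should be given the same patrolling area. Whenever they should, the nonconvex problem in $n$ centers reduces to a convex problem in one variable.

For bounded demand, the smallest ratio $2l/D$ that guarantees sharing equals $n/(n-1)$ for $n=2$ and for all sufficiently large $n$. For the remaining values of $n$ we have only shown that it lies between $n/(n-1)$ and $(2n)^{1/(n+1)}$. We expect the lower value to be exact, but we have not proved this, and we have not computed $n_0$. The only missing step is lemma 4 for those $n$.

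For unbounded demand with finite mean, two units never share their area. For three or more, theorem 3 gives sufficient conditions for sharing when $l$ is large. For symmetric demand, condition (i) is also necessary, except possibly when $\liminf\Lambda=n/(n-2)$. When the $n$th moment is finite, the optimal centers tend to the $L^{n+1}$ center of the demand, and the mean found in [7] is the case $n=1$.
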